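# Sharp Asymptotics at and below the Separability Threshold for Inference in Binary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taheri, Pedarsani and Thrampoulidis computed the limiting performance of convex empirical risk minimization with $m$ binary labels and $n$ Gaussian features. For the logistic, hinge and exponential losses, their theorem and its successors need $m/n\to\delta$ with $\delta$ strictly above a separability threshold $\delta^\star$. We remove this restriction. For every $\delta>1$, given that the estimator exists, its correlation with the signal converges to an explicit limit. For $\delta\le\delta^\star$ the limit solves a new variational problem and is the same for all monotone losses. That problem also gives the exact exponent of the probability that the estimator exists. We then determine how the norm diverges as $\varepsilon=1/\delta^\star-n/m$ tends to zero, down to $\varepsilon\gg\sqrt{\log m/m}$. Up to explicit constants, it grows as $\varepsilon^{-1/2}$ for the exponential loss, as $1/(\varepsilon\log\frac1\varepsilon)$ for the hinge loss, and as $\log\log\frac1\varepsilon/(\varepsilon\log\frac1\varepsilon)$ for logistic regression.

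## 1 Introduction

### 1.1 Motivation

When sample size and dimension grow proportionally, the accuracy of a convex estimator can often be computed exactly. For binary observations, [TPT20, Theorem 2.1] does this for a general loss and a general link. It presupposes that the minimizers are bounded and that a system of three equations has a unique solution. For the standard classification losses, this confines the theorem to sampling ratios above the threshold $\delta^\star$ of [CS20].

With noisy labels, however, the estimator exists with positive probability for every $m>n$, and one can check from the data whether it does. A statistician who collects data until the estimator exists will stop at the threshold, where the theorem says nothing. This raises two questions. How accurate is the estimator when it exists at a ratio $\delta\le\delta^\star$? And how close to the threshold does the known prediction remain valid? This paper answers both.

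**Notation.** We put $u_-=\min(u,0)$ and $u_+=\max(u,0)$, entrywise for vectors. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $a\sim b$ for $a/b\to1$ and $a\lesssim b$ for $a=O(b)$. An event is *exponentially unlikely* if its probability is at most $e^{-cm}$ for some $c>0$ and all large $m$. The bracket $\langle\cdot\rangle$ is the average over the $m$ samples.

### 1.2 Problem statement

**Model.** We observe $y_i=f(a_i^Tx_0)\in\{\pm1\}$ for $i\le m$. Here $\|x_0\|=1$, and the link $f$ may be random, independently across samples. The estimator is
$$\hat x\in\arg\min_{x\in\mathbb R^n}\frac1m\sum_{i=1}^m\ell(y_ia_i^Tx).\tag{1}$$
Let $\mathcal E$ be the event that the set of minimizers is nonempty and bounded. Let $G,S$ be independent standard normals and put $V=Sf(S)$. The variable $V$ has a density bounded by $2\phi$.

**Performance measure.** Put $\hat\mu=\hat x^Tx_0$, $\hat\alpha=\|\hat x-\hat\mu x_0\|$ and $\hat b=\hat\mu/\hat\alpha$. Then $\mathrm{corr}(\hat x;x_0)=\hat b/\sqrt{1+\hat b^2}$.

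**Assumption 1 (Features).** The $a_i$ are independent $N(0,I_n)$ vectors.

**Assumption 2 (Loss).** The loss $\ell:\mathbb R\to\mathbb R$ is convex, bounded below, and differentiable at $0$ with $\ell'(0)<0$. In addition, one of the following holds.

- **(M)** $\ell$ is nonincreasing, and $V$ takes both signs with positive probability.
- **(C)** $\ell$ has exactly one minimizer.

The condition at $0$ is classification calibration [BJM06]. Case (M) contains the logistic, hinge and exponential losses. Its condition on $V$ is necessary, since otherwise $\pm x_0$ separates the data and $\mathcal E$ never occurs. Case (C) contains least squares and least absolute deviations.

### 1.3 Contributions and organization

- **All sampling ratios.** We find the limiting correlation, given $\mathcal E$, for every $\delta>1$. At and below $\delta^\star$ it does not depend on the monotone loss. See Section 2.
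- **Probability of existence.** We compute $\lim m^{-1}\log\mathbb P(\mathcal E)$ for every link. See Section 2.
- **Critical growth.** We find the size of $\hat x$ near the threshold, with constants. We also show that the prediction of [TPT20] keeps a vanishing relative error as long as $m-\delta^\star n\gg\sqrt{n\log n}$. See Section 3.

Section 4 treats special cases. The appendices prove the main theorem.

### 1.4 Related work

*(a) Above the threshold.* The logistic model was solved in [SC19], and general losses and links were treated in [TPT20]. The closest later result is [KB25]. It proves, for strictly convex $C^1$ losses, that the system has a unique solution when $\delta>\delta^\star$ and none when $\delta\le\delta^\star$. Exponential deviation bounds for smooth losses, on bounded parameter sets, are in [AMS25]. These works describe the estimator only at a fixed distance above the threshold.

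*(b) At and below the threshold.* Cover [Cov65] computed $\mathbb P(\mathcal E)$ for labels that are pure noise. Candès and Sur [CS20] located the threshold in the presence of a signal, to within $O(m^{-1/2})$. On separable data, the max-margin classifier is analyzed in [MRSY19, DKT19] and uniformly chosen interpolators in [CE26]. Those results concern the complement of $\mathcal E$. We know of no earlier description of (1) on $\mathcal E$ for $\delta\le\delta^\star$, or of its rate of divergence.

*(c) Techniques.* The Kac–Rice formula was applied to empirical risks in [MBB20, AMS25]. We combine it with the change of variables behind Steiner's formula. The resulting vector $g$ is a form of the adjusted residual used in message passing [DM16]. Conic integral geometry [ALMT14] was brought to this problem in [CS20], and the generating-function identity for intrinsic volumes is from [MT14].

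## 2 Sharp performance guarantees for every sampling ratio

### 2.1 Definitions

**Normalized scores.** Let $\mathcal H$ be the set of nondecreasing 1-Lipschitz functions on $\mathbb R$. For $\alpha,\kappa>0$ put
$$h_{\alpha,\kappa}(w)=w-\alpha^{-1}\mathrm{prox}_\ell(\alpha w;\kappa\alpha),\qquad \mathrm{prox}_\ell(u;\lambda)=\arg\min_t\Big\{\frac{(u-t)^2}{2\lambda}+\ell(t)\Big\}.$$
Then $h_{\alpha,\kappa}\in\mathcal H$. The numbers $H=h_{\alpha,\kappa}(w)$ and $T=w-H$ are characterized by
$$T+H=w,\qquad H/\kappa\in\partial\ell(\alpha T).\tag{2}$$

**The system of equations.** For $(b,\alpha,\kappa)\in\mathbb R\times(0,\infty)^2$, put $W=G+bV$, $H=h_{\alpha,\kappa}(W)$ and $T=W-H$. The system is
$$\mathbb E[VH]=0,\qquad \mathbb E[TH]=0,\qquad \mathbb E[H^2]=1/\delta.\tag{3}$$
Given the other two, the middle equation is equivalent to $\mathbb E[GH]=1/\delta$. So (3) is the system of [TPT20] with $\mu=b\alpha$ and $\lambda=\kappa\alpha$.

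**Two variational problems.** In case (M), define
$$\frac1{\delta^\star}=\min_b\mathbb E\big[(G+bV)_-^2\big].\tag{4}$$
The objective is strictly convex and coercive. We call its minimizer $b^\star$ and put $W^\star=G+b^\star V$. We also define
$$R(\delta)=\sup_{b\in\mathbb R,\ \sigma\ge1}\Big\{\frac{\log\sigma}{\delta}-\log\Xi(b,\sigma)\Big\},\qquad \Xi(b,\sigma)=\mathbb E\exp\Big(\frac{1-\sigma^{-2}}2(G+bV)_-^2\Big).\tag{5}$$
Integrating over $G$ gives
$$\Xi(b,\sigma)=\mathbb E\,\Phi(bV)+\sigma\,\mathbb E\big[e^{(\sigma^2-1)b^2V^2/2}\,\Phi(-\sigma bV)\big].\tag{6}$$
Set $\delta_\ell=\delta^\star$ in case (M) and $\delta_\ell=1$ in case (C).

**The effective sample.** Rotate so that $x_0=e_1$. The matrix with rows $z_i=y_ia_i$ is $Z=[v,A]$. The entries $V_i$ of $v$ are independent copies of $V$, and $A$ is an independent $m\times(n-1)$ standard Gaussian matrix.

Call $(x,\psi)$ an *optimal pair* if $\psi_i\in\partial\ell(z_i^Tx)$ for all $i$ and $Z^T\psi=0$. By Lemma A.1, on $\mathcal E$ there is almost surely exactly one, and it has $\psi\ne0$ and $\hat\alpha>0$. Write $\hat x=(\hat\mu,\hat\alpha\omega)$ with $\|\omega\|=1$. For a parameter $\sigma\ge1$, define
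$$\hat\kappa=\frac{\sigma\sqrt n}{\|\psi\|},\qquad H=\hat\kappa\psi,\qquad T=\frac{Z\hat x}{\hat\alpha},\qquad g=A\omega+H,\qquad W=T+H=g+\hat bv.$$
We call $(V_i,g_i)_{i\le m}$ the effective sample. By (2), $H_i=\hat h(W_i)$ with $\hat h=h_{\hat\alpha,\hat\kappa}$. Optimality gives
$$\langle VH\rangle=\langle TH\rangle=0,\qquad\langle H^2\rangle=\langle gH\rangle=\sigma^2n/m.\tag{7}$$

### 2.2 Asymptotic prediction

**Theorem 2.1 (Sharp asymptotics for all $\delta>1$).** *Under Assumptions 1 and 2, let $m/n\to\delta\in(1,\infty)$. There is a number $b_\delta$ such that, for every $\eta>0$, some $c>0$ and all large $m$,*
$$\mathbb P\bigg(\Big|\mathrm{corr}(\hat x;x_0)-\frac{b_\delta}{\sqrt{1+b_\delta^2}}\Big|>\eta\ \bigg|\ \mathcal E\bigg)\le e^{-cm}.\tag{8}$$

*(a) Suppose $\delta>\delta_\ell$. Then (3) has exactly one solution $(b,\alpha,\kappa)$, and $b_\delta=b$. It is exponentially unlikely that $\mathcal E$ fails or that $|\hat\alpha-\alpha|>\eta$.*

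*(b) Suppose $1<\delta\le\delta_\ell$, so that case (M) holds. Then (3) has no solution, and $b_\delta$ does not depend on $\ell$. We have $b_{\delta^\star}=b^\star$. For $\delta<\delta^\star$ the supremum in (5) is attained, and every maximizer has first coordinate $b_\delta$. Moreover,*
$$\lim\frac1m\log\mathbb P(\mathcal E)=-R(\delta),$$
*where $R(\delta^\star)=0$ and $0<R(\delta)<\infty$ for $\delta<\delta^\star$. For each fixed $M$, the event $\|\hat x\|\le M$ is exponentially unlikely given $\mathcal E$.*

The proof is in Appendix B.

**Remark 1 (Relation to earlier results).** Part (b) is the main new statement. Part (a) is known for smooth, strictly convex losses from the works in Section 1.4(a). Here it also covers the hinge loss, for which solvability was conjectured in [TPT20, Remark 3].

Part (a) rests on the following proposition, which does not need Assumption 2. It covers every case of [TPT20, Theorem 2.1], because for a positively homogeneous loss the solutions of (3) are never unique in $\alpha$.

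**Proposition 2.1.** *Let Assumption 1 hold, and let $\ell$ be convex with $\ell-\ell(0)$ not positively homogeneous. Suppose (3) has a solution, and take $\sigma=1$. Then the solution is unique. For each $\eta>0$, outside an exponentially unlikely event, (1) has a unique minimizer and $(\hat b,\hat\alpha,\hat\kappa)$ is within $\eta$ of that solution.*

**Remark 2 (Why the loss drops out).** In case (M) we have $H\le0$. So for every $b$, (7) gives $\langle H(g+bV)_-\rangle\ge\langle H(g+bV)\rangle=\sigma^2n/m$. Hence
$$\big\langle(H-(g+bV)_-)^2\big\rangle\le\big\langle(g+bV)_-^2\big\rangle-\sigma^2n/m.\tag{9}$$
We will show that for $\delta\le\delta^\star$ the right side tends to zero on $\mathcal E$, for the right choice of $(b,\sigma)$. The score $\hat h(w)$ is then forced to approach $w_-$, whatever the loss.

**Remark 3 (The limit curve).** The theorem holds along every sequence with $m/n\to\delta$. A diagonal argument therefore shows that $\delta\mapsto b_\delta$ is continuous on $(1,\infty)$. Thus the performance curves of all losses in case (M) meet at $\delta^\star$ and continue as one curve.

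If $\mathbb EV>0$, this curve stays positive. Indeed, the objective in (4) and the function $\Xi(\cdot,\sigma)$ for $\sigma>1$ are convex with negative slope at $b=0$.

## 3 On the approach to the threshold

Theorem 2.1 shows that the norm diverges at $\delta^\star$. The rate of divergence, unlike the correlation, depends strongly on the loss. Define
$$C_1=\mathbb E|W^\star_-|,\qquad \log\kappa^\star=\frac{\mathbb E\big[|W^\star|\log|W^\star|;\,W^\star<0\big]}{C_1},\qquad C_2=\min_{u\in\mathbb R}\mathbb E\Big[\Big(\log\frac{\kappa^\star}{|W^\star|}-uV\Big)^2;\,W^\star<0\Big].$$
Here $C_2>0$ because $(V,W^\star)$ has a density.

**Assumption 3 (Link).** $V$ takes both signs, $\mathbb EV>0$, and $-x^{-2}\log\mathbb P(V<-x)\to1/(2\vartheta)$ as $x\to\infty$, for some $\vartheta\in[0,1]$.

This holds for the logistic and noisy signed links with $\vartheta=1$, and for the probit link with $\vartheta=1/2$.

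**Theorem 3.1 (Critical growth).** *Let Assumptions 1 and 3 hold. Suppose that $\varepsilon=1/\delta^\star-n/m$ satisfies $\varepsilon\to0$ and $\varepsilon\sqrt{m/\log m}\to\infty$. Then, almost surely, $\mathcal E$ holds for all large $n$, $\hat b\to b^\star$, and*
$$\hat\alpha\sim\begin{cases}\sqrt{C_2/\varepsilon},&\ell(t)=e^{-t},\\[4pt] \dfrac{C_1}{\varepsilon\log(1/\varepsilon)},&\ell(t)=(1-t)_+,\\[10pt] \dfrac{C_1\log\log(1/\varepsilon)}{2\varepsilon\log(1/\varepsilon)},&\ell(t)=\log(1+e^{-t}).\end{cases}\tag{10}$$
*Consequently $\|\hat x\|\sim\hat\alpha\sqrt{1+(b^\star)^2}$.*

*Proof.* Take $\sigma=1$, and write $\alpha,\kappa$ for $\hat\alpha,\hat\kappa$. Inside brackets, $W^\star$ means $g+b^\star V$.

**Step 1: the effective sample.** By Lemmas A.1 and B.2, almost surely $\mathcal E$ holds eventually and $\hat b$ is bounded. By Lemma B.1 and Borel–Cantelli, any property that fails with probability $O(m^{-2})$ for i.i.d. copies of $(V,G)$ holds eventually for the effective sample. We may therefore assume the following.

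1. The empirical law converges weakly to that of $(V,G)$ and has bounded eighth moments. Also $\max_i(|V_i|+|g_i|)\lesssim\sqrt{\log m}$.
2. By Bernstein's inequality, $\langle(W^\star_-)^2\rangle=1/\delta^\star+o(\varepsilon)$ and $\langle VW^\star_-\rangle=o(\varepsilon)$.
3. Uniformly over half-planes and strips $B\subset\mathbb R^2$,
$$\langle1_B\rangle=(1+o(1))\,\mathbb P((V,G)\in B)+O(m^{-4/5}).\tag{11}$$

Item 3 follows from the relative Vapnik–Chervonenkis inequality [BBL05, Theorem 5.1]. For sets of probability $p$ in a fixed VC class, it bounds the deviation uniformly by $O(\sqrt{p\log m/m}+\log m/m)$, with failure probability $O(m^{-2})$.

The rest of the proof is deterministic. By (9) and Lemma A.2(iii), we have $\hat b\to b^\star$, $\alpha\to\infty$, and $\hat h(w)\to w_-$ locally uniformly.

**Step 2: two identities.** Put
$$\Delta=\hat b-b^\star,\qquad J=\mathbb E[V^2;W^\star<0],\qquad \Sigma=\big\langle(H^2+2W|H|)1_{W\ge0}\big\rangle.$$
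By (7), $\langle WH\rangle=\langle H^2\rangle=n/m$. Therefore $\langle W_-^2\rangle-n/m=\langle T^21_{W<0}\rangle+\Sigma$. Also $\langle VW_-\rangle=\langle V(W_--H)\rangle$.

Between $b^\star$ and $\hat b$, the second derivative of $b\mapsto\langle(g+bV)_-^2\rangle$ is $2J+o(1)$. Expanding at $b^\star$ gives
$$(1+o(1))\varepsilon+(J+o(1))\Delta^2=\langle T^21_{W<0}\rangle+\Sigma,\tag{12}$$
$$(J+o(1))\Delta=\langle VT1_{W<0}\rangle+O(\sqrt\Sigma)+o(\varepsilon).\tag{13}$$

Write $t=\alpha T$. For the exponential loss $t=\log(\kappa/|H|)$, so $\langle TH\rangle=0$ gives $\kappa\to\kappa^\star$. For the other two losses $\hat h\ge-\kappa$, so $\kappa\to\infty$. Set $L=1$ for the hinge loss and $L=\log(\alpha\kappa)$ otherwise. Put $\zeta=L/\alpha$.

Consider a sample with $W\ge0$. Then $T=W+|H|$, so $H^2+2W|H|\le2T|H|$. If $t\le L$, then $|H|\le T\le\zeta$. If $t>L$, then $H=0$ for the hinge loss, and otherwise $T|H|\le\kappa te^{-t}/\alpha\le\zeta^2$. Thus $\Sigma\le2\zeta^2$.

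**Step 3: the exponential loss.** On $W<0$ we have $|H|=|W|+T$. This gives $|t|\le|\log(\kappa/|W|)|$ and $t\le L$. Then (12) yields $\varepsilon\lesssim L^2/\alpha^2$, and hence $L\lesssim\log m$.

By (11), $\langle1_{|W|\le x}\rangle\lesssim x+m^{-4/5}$. For small $x$ it follows that
$$\langle t^21_{-x<W<0}\rangle\lesssim\int_0^x\log^2(\kappa/w)\,dw+L^2m^{-4/5}.$$
So $t^21_{W<0}$ is uniformly integrable. With $t^\star=\log(\kappa^\star/|W^\star|)$, we obtain
$$\alpha^2\langle T^21_{W<0}\rangle\to\mathbb E[(t^\star)^2;W^\star<0],\qquad\alpha\langle VT1_{W<0}\rangle\to\mathbb E[Vt^\star;W^\star<0].$$

Samples with $t>2L$ contribute $o(\alpha^{-2})$ to $\Sigma$. The other samples in $\Sigma$ have $0\le W\le2\zeta$. Hence $\alpha^2\Sigma\lesssim L^2(\zeta+m^{-4/5})+o(1)\to0$.

Now (12) gives $\varepsilon\lesssim\alpha^{-2}$, and (13) gives $\alpha\Delta\to\mathbb E[Vt^\star;W^\star<0]/J$. Substituting in (12),
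$$\alpha^2\varepsilon\to\mathbb E[(t^\star)^2;W^\star<0]-\mathbb E[Vt^\star;W^\star<0]^2/J=C_2.$$

**Step 4: a tail estimate.** For the remaining two losses put $X=(-W-\kappa)_+$. Let $M_j$ be $\mathbb E(-G-bV-\kappa)_+^j$ evaluated at $b=\hat b$. Integrating (11) and using the bound on the maximum gives
$$\langle X^j\rangle=(1+o(1))M_j+O(m^{-3/4}),\qquad j=1,2.\tag{14}$$
With $s^2=1+(b^\star)^2\vartheta$, we claim that
$$\log M_1\sim-\frac{\kappa^2}{2s^2},\qquad M_2\sim\frac{2s^2}{\kappa}M_1.\tag{15}$$

Let $q(x)=\mathbb E\phi(x+bV)$ be the density of $-G-bV$. Since $\mathbb EV>0$, we have $b^\star>0$. Assumption 3 and Laplace's method give $\log q(x)\sim-x^2/(2s^2)$ as $x\to\infty$ and $b\to b^\star$.

The function $\log q(x)+x^2/2$ is a log-Laplace transform, so it is convex. Thus the convex functions $u\mapsto\kappa^{-2}\log q(\kappa u)+u^2/2$ converge on $(0,\infty)$ to a quadratic, and their derivatives converge locally uniformly. This gives $(\log q)'(x)\sim-x/s^2$ uniformly on $[\kappa,2\kappa]$. The range $x>2\kappa$ is negligible, so $M_j\sim j!\,q(\kappa)(s^2/\kappa)^{j+1}$. This proves (15).

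**Step 5: the hinge and logistic losses.** First, $\zeta\to0$. For the logistic loss this holds because at $w=-1$ we have $\alpha T=\log\kappa+O(1)$ and $T\to0$.

Put $H^0=\max(W_-,-\kappa)$ and $T^0=W-H^0$. We compare $(T,H)$ with the curve traced by $(T^0,H^0)$.

- If $|t|\le L$, then $|T|\le\zeta$.
- If $t>L$, then $|H|\le\zeta$.
- If $t<-L$, then $|H+\kappa|\le\zeta$.

In each case, changing one coordinate by at most $\zeta$ reaches that curve. Since $T^0$ and $H^0$ are 1-Lipschitz in $W$, we get $|T-T^0|=|H-H^0|\le\zeta$.

On $W<0$ we have $T^0=-X$. So $\langle TH\rangle=0$ becomes
$$(\kappa+o(1))\langle X\rangle=\big\langle(T-T^0)|H|1_{W<0}\big\rangle+O(\zeta^2).\tag{16}$$

We next show that $L\lesssim\kappa^2$. By (16), $\langle X\rangle\lesssim\zeta$. Since $\langle X^2\rangle^2\le\langle X\rangle\langle X^3\rangle$, (12) gives $\varepsilon\lesssim\zeta^{1/2}$, and so $\zeta\gtrsim1/m$. Then (14) gives $M_1\lesssim\zeta^{3/4}$, and (15) gives $\log\alpha-\log L\lesssim\kappa^2$. The bound $L\lesssim\kappa^2$ follows.

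Multiply (16) by $\alpha$. By the eighth-moment bound, samples with $W<2-\kappa$ contribute $O(\kappa L\kappa^{-8})=o(1)$ to the right side. For $2-\kappa\le W<0$ we have $T^0=0$ and $0<|H|\le\kappa-1$. There $t=1$ for the hinge loss, and $t=\log(\kappa-|H|)-\log|H|$ for the logistic loss.

Put $l=1$ and $l=\log\kappa$ in the two cases. In both, $\alpha\zeta^2=o(l)$; for the logistic loss this uses $\log\kappa=o(\alpha)$. We conclude that
$$\alpha\kappa\langle X\rangle\sim C_1l.\tag{17}$$

It follows that
$$\langle X^2\rangle\ge\frac{\langle X\rangle^2}{\langle1_{W<-\kappa}\rangle}\gtrsim\frac{\kappa^6}{\alpha^2}\gg\zeta^2.$$
Since $\langle V^21_{W<-\kappa}\rangle\to0$, Cauchy–Schwarz in (13) gives $\Delta=o(\langle X^2\rangle^{1/2})+o(\varepsilon)$. So (12) reduces to $\langle X^2\rangle\sim\varepsilon$.

Because $\varepsilon\gg m^{-1/2}$, (14) and (15) now give $M_2\sim\varepsilon$, then $\kappa^2\sim2s^2\log(1/\varepsilon)$, and then $\kappa\langle X\rangle\sim\varepsilon\log(1/\varepsilon)$. Substituting in (17) proves (10). ∎

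**Corollary 3.1 (Validity of the prediction near the threshold).** *For these three losses, let $\alpha(\delta)$ be given by (3). As $\delta\downarrow\delta^\star$, it obeys (10) with $\varepsilon=1/\delta^\star-1/\delta$. Under the hypotheses of Theorem 3.1, $\hat\alpha/\alpha(m/n)\to1$ almost surely.*

*Proof.* Let $\delta_j\downarrow\delta^\star$. By Theorem 2.1(a), we can choose $m_j,n_j$ so large that $\hat\alpha/\alpha(\delta_j)\to1$ in probability. We can also arrange that $1/\delta^\star-n_j/m_j\sim1/\delta^\star-1/\delta_j$ and that Theorem 3.1 applies. This proves the first claim, and the second follows from it and (10). ∎

## 4 Special cases

### 4.1 Noisy signed labels

Suppose each sign is flipped with probability $p\in(0,1/2]$. Then $\mathbb E\Phi(cV)=\frac12+\frac{1-2p}\pi\arctan c$. With $q=1-(\sigma^2-1)b^2$, formula (6) becomes
$$\Xi(b,\sigma)=\frac12+\frac{1-2p}{\pi}\arctan b+\frac\sigma{\sqrt q}\Big(\frac12-\frac{1-2p}\pi\arctan\frac{\sigma b}{\sqrt q}\Big)$$
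for $q>0$. It is infinite otherwise.

For $p=1/2$ and $\delta<2$, the maximizer in (5) is $b=0$, $\sigma=1/(\delta-1)$. This gives
$$R(\delta)=\log2+\tfrac1\delta\log\tfrac1\delta+\big(1-\tfrac1\delta\big)\log\big(1-\tfrac1\delta\big).$$
It agrees with Cover's exact formula $\mathbb P(\mathcal E)=\mathbb P(\mathrm{Bin}(m-1,\frac12)\ge n)$.

### 4.2 Sampling until the estimator exists

The next statement involves no conditioning.

**Corollary 4.1.** *In case (M), draw samples one at a time and stop as soon as $\mathcal E$ holds. As $n\to\infty$, the correlation of the resulting estimator tends in probability to $b^\star/\sqrt{1+(b^\star)^2}$, for every such loss.*

*Proof.* The event $\mathcal E$ increases with $m$. By Theorem 2.1 there is a sequence $\eta_n\to0$ such that the stopping time lies in $n[\delta^\star-\eta_n,\delta^\star+\eta_n]$ with probability tending to one. For each $n$, choose the $m$ in this range that maximizes the left side of (8) with $\delta=\delta^\star$. Theorem 2.1 applies along this sequence. A union bound over the $O(n)$ values of $m$ finishes the proof. ∎

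## 5 Conclusion

Given that it exists, the unregularized estimator has an explicit limiting correlation at every sampling ratio $\delta>1$. At and below the separability threshold this limit is the same for all monotone losses, whereas the divergence of the norm from above depends on the loss. We have not determined the size of the norm when $m-\delta^\star n=O(\sqrt{n\log n})$ or when $\delta<\delta^\star$. There we prove only that it diverges.

# Appendix

Throughout, $m>n\ge3$. Let $\mathcal E_0$ be the event that some optimal pair has $x\ne0$ and $\psi\ne0$.

We use the smooth losses $\ell_k=\ell*\chi_k+t^2/k$, where $\chi_k$ is a mollifier supported in $[-1/k,1/k]$. They converge to $\ell$ locally uniformly, and so do their proximal maps. If $t_k\to t$, then $\ell_k'(t_k)$ is bounded and its limit points lie in $\partial\ell(t)$ [Roc70, Theorem 24.5].

## A Properties of optimal pairs and normalized scores

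### A.1 Uniqueness

**Lemma A.1.** *Let $\ell$ be any convex loss. Almost surely on $\mathcal E_0$, the optimal pair is unique and $\hat\alpha>0$. Also*
$$\mathbb P(\mathcal E_0,\ |\hat b|>M)\le2^m(1+M^2)^{-(n-1)/2}.\tag{18}$$
*Under Assumption 2, $\mathcal E=\mathcal E_0$ almost surely. In case (C) this event has probability one. In case (M) it holds almost surely whenever $Z^T\psi=0$ for some nonzero $\psi\le0$.*

*Proof.* The matrix $Z$ has a density, so any $n$ rows are linearly independent. Hence a nonzero vector in $\ker Z^T$ has at least $n+1$ nonzero entries. The optimal pairs are the saddle points of a convex-concave function, so they form a product set. Fix one with $x\ne0$ and $\psi\ne0$.

Suppose $x'\ne x$ is also optimal. The set $I=\{i:z_i^Tx=z_i^Tx'\}$ has at most $n-1$ elements. For $i\notin I$, the number $\psi_i$ is the slope of an affine piece of $\ell$, and there are countably many such slopes. These $\psi_i$ are not all zero, and $\sum_{i\notin I}\psi_iz_i\in\mathrm{span}(z_i:i\in I)$. For each choice of $I$ and of slopes, this has probability zero.

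Suppose $\psi'\ne\psi$ is also optimal. Then $n+1$ of the numbers $z_i^Tx$ are kinks of $\ell$, and they are not all zero. There are countably many kinks. A fixed nonzero vector lies in the range of an $(n+1)\times n$ submatrix of $Z$ with probability zero. This proves uniqueness.

The same argument applies to the one-column matrix $v$. If $\hat\alpha=0$, then $(\hat\mu,\psi)$ is the unique optimal pair for $v$. So $\psi$ is a function of $v$, and $A^T\psi=0$ has probability zero.

The density of $Z$ is at most $2^m$ times that of a standard Gaussian matrix. For such a matrix, $\hat x/\|\hat x\|$ is uniform on the sphere given $\mathcal E_0$. The bound (18) is then the usual bound on the area of two spherical caps.

Now let Assumption 2 hold. Uniqueness gives $\mathcal E_0\subset\mathcal E$. The origin is not a minimizer, because $\ell'(0)\sum_iz_i\ne0$.

In case (C) the objective is coercive. If $\psi=0$, the all-ones vector lies in the range of $Z$, which has probability zero.

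In case (M), $\psi=0$ makes every $z_i^Tx$ a positive minimizer of $\ell$. Then $cx$ is optimal for all $c\ge1$, so $\mathcal E$ fails. Finally, suppose a nonzero $\psi\le0$ has $Z^T\psi=0$. Then $Zx$ has a negative entry for every $x\ne0$, so the objective is coercive. ∎

### A.2 Limits

Convergence in $W_2$ means weak convergence together with convergence of second moments.

**Lemma A.2.** *Let $Q$ be a law equivalent to that of $(V,G)$.*

*(i) Suppose $h,h^\circ\in\mathcal H$, $h^\circ$ is nonconstant, and $h(G+bV)=h^\circ(G+b^\circ V)$ holds $Q$-almost surely. Then $b=b^\circ$ and $h=h^\circ$.*

*Next consider a deterministic sequence of effective samples with $\hat b$ bounded.*

*(ii) Suppose $\sigma=1$ and the empirical laws converge in $W_2$ to that of $(V,G)$. The loss may vary along the sequence. Then along a subsequence $\hat b\to b$ and $\hat h\to h\in\mathcal H$ locally uniformly, and (3) holds with $h$ in place of $h_{\alpha,\kappa}$.*

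*(iii) Let Assumption 2 hold. Suppose the empirical laws converge weakly to $Q$ and $\langle(H-(g+b^\circ V)_-)^2\rangle\to0$. Then $\hat b\to b^\circ$, $\hat h(w)\to w_-$ locally uniformly, and $\hat\alpha\to\infty$.*

*Proof.* (i) By Fubini and continuity, $h(w)=h^\circ(w+(b^\circ-b)u)$ for all $w$ and for at least two values of $u$. A nonconstant monotone function is not periodic, so $b=b^\circ$.

In (ii) and (iii), tightness provides a sample at which both $W_i$ and $H_i$ are bounded. So $\hat h(0)$ is bounded, and Arzelà–Ascoli gives convergent subsequences. For (ii), pass to the limit in (7), whose integrands grow at most quadratically.

For (iii), every subsequential limit satisfies $h(G+bV)=(G+b^\circ V)_-$ almost surely, and (i) identifies it. Suppose $\hat\alpha$ were bounded along a subsequence. For each $w<0$ we would have $\hat\alpha(w-\hat h(w))\to0$. Then (2) would give $\hat\kappa\to w/\ell'(0)$. This cannot hold for two different values of $w$. ∎

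## B Proof of Theorem 2.1

### B.1 Technical tool: the Kac–Rice formula

**Lemma B.1.** *Let $P$ be the law of $(V,G)$. For any convex loss, any $\sigma\ge1$ and any Borel set $B$,*
$$\mathbb P\big(\mathcal E_0,\ (v,g)\in B\big)\le4\sqrt n\,\sigma^{2-n}e^{(\sigma^2-1)n/2}\,P^{\otimes m}(B).$$

*Proof.* First let $\ell$ be smooth and strongly convex, and condition on $v$. For $u\in\mathbb R^m\setminus\mathrm{span}(v)$, minimize $\sum_i\ell(\mu V_i+\alpha u_i)$ over $(\mu,\alpha)\in\mathbb R^2$. At the minimizer put $t=\mu v+\alpha u$ and $\psi=\ell'(t)$.

Let $\Omega$ be the open set of $u$ for which $\alpha>0$ and $\psi\ne0$. On $\Omega$, the unit vector $\nu(u)=\psi/\|\psi\|$ is smooth and orthogonal to $v$ and $u$.

The derivative of $\nu$ takes values in $\nu^\perp$. Let $N(u)$ be its restriction to $\nu^\perp$. Put $U=[v,u]$ and $D=\mathrm{diag}\,\ell''(t)$, and let $\Pi$ project onto $\nu^\perp$. Differentiating $U^T\psi=0$ gives
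$$N(u)=\frac{\alpha}{\|\psi\|}\,\Pi\big(D-DU(U^TDU)^{-1}U^TD\big)\Pi\succeq0.$$

*The law of $A\omega$.* A unit vector $\omega\in\mathbb R^{n-1}$ is the direction in $\hat x=(\hat\mu,\hat\alpha\omega)$ exactly when $A\omega\in\Omega$ and $A^T\nu(A\omega)=0$. The map $\omega\mapsto A^T\nu(A\omega)$ is a tangent vector field on an open subset of $S^{n-2}$.

At $\omega=e_1$, write $A=[u,A']$. The field there equals $A'^T\nu(u)$, which is a submersion in $A'$. So the zeros are almost surely nondegenerate by Sard's theorem, and the coarea formula yields the Kac–Rice formula.

Given $u$, the field at $e_1$ is $N(0,I_{n-2})$. Given also that it vanishes, the columns of $A'$ are standard Gaussian in $\nu^\perp$, and the derivative of the field is $A'^TN(u)A'$. By Cauchy–Binet, its expected determinant is $(n-2)!\,\mathsf e_{n-2}(N(u))$. Here $\mathsf e_j$ is the $j$-th elementary symmetric function of the eigenvalues.

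By rotation invariance, the law of $A\omega$ on $\mathcal E_0$ therefore has density
$$c_n\,\mathsf e_{n-2}(N(u))\,\phi^{\otimes m}(u)\,1_\Omega(u),\qquad c_n=\frac{|S^{n-2}|\,(n-2)!}{(2\pi)^{(n-2)/2}}=2^{n/2}\Gamma(n/2).$$

*The law of $g$.* With $r=\sigma\sqrt n$, we have $g=u+r\nu(u)$ at $u=A\omega$. This map is injective. Indeed, if $u+r\nu=u'+r\nu'$, monotonicity of $\ell'$ gives
$$0\le(\psi-\psi')^T(t-t')=-r\big(\alpha'\|\psi\|+\alpha\|\psi'\|\big)(1-\nu^T\nu').$$
So $\nu=\nu'$ and $u=u'$.

The Jacobian is $\det(I+rN)\ge r^{n-2}\mathsf e_{n-2}(N)$, and $\|g\|^2=\|u\|^2+r^2$. Hence the density of $g$ is at most $c_nr^{2-n}e^{r^2/2}\phi^{\otimes m}(g)$. Stirling's bound $c_n\le4n^{(n-1)/2}e^{-n/2}$ gives the claim.

*General losses.* On $\mathcal E_0$ the optimal pair is unique, so the optimal pairs of $\ell_k$ converge to it. The vectors $g$ then converge as well. Fatou's lemma gives the bound for open $B$, and outer regularity extends it to Borel sets. ∎

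### B.2 The probability of existence

**Lemma B.2.** *Assume case (M).*

*(i) If $\varepsilon=1/\delta^\star-n/m>0$, then $\mathbb P(\mathcal E^c)\le Ce^{-cm\varepsilon^2}$, where $C,c>0$ depend only on the link.*

*(ii) If $m/n\to\delta\in(1,\delta^\star]$, then $\mathbb P(\mathcal E)\ge e^{-mR(\delta)-o(m)}$. Moreover $R(\delta^\star)=0$. For $\delta<\delta^\star$, the supremum in (5) is positive and finite, and it is attained with $\sigma>1$.*

*Proof.* We use two facts about a pointed polyhedral cone $\mathcal C\subset\mathbb R^m$. Project a standard Gaussian vector $\mathbf G$ onto $\mathcal C$. Let $d$ be the norm of the projection, and let $K$ be the dimension of the face containing it in its relative interior.

- Given $K$, the variable $d^2$ has the $\chi^2_K$ law [MT14].
- A uniform subspace of codimension $n-1$ meets $\mathcal C\setminus\{0\}$ with probability at least $\mathbb P(K\ge n)$. This is the Crofton formula together with the interlacing inequality [ALMT14, Section 5].

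Apply these, given $v$, to $\mathcal C=\{\psi\le0:v^T\psi=0\}$ and the subspace $\ker A^T$. The polar cone is $\mathbb R^m_+ +\mathrm{span}(v)$. With Lemma A.1, we obtain
$$\mathbb P(\mathcal E)\ge\mathbb P(K\ge n),\qquad d^2=\min_b\|(\mathbf G+bv)_-\|^2.$$

(i) Outside an exponentially unlikely event, the minimum is attained with $|b-b^\star|\le1$. Convexity then gives
$$d^2\ge\sum_i(W_i^\star)_-^2-2\Big|\sum_iV_i(W_i^\star)_-\Big|.$$
The two sums have means $m/\delta^\star$ and $0$. Apply Bernstein's inequality to them, and to $d^2-K$ given $K\le m$. This proves (i).

(ii) For $\tau\ge0$ put $\sigma=e^\tau$, $\gamma=1-\sigma^{-2}$ and $\Psi(\tau)=\inf_b\log\Xi(b,\sigma)$. This is finite because $\Xi(0,\sigma)=(1+\sigma)/2$. For $\tau>0$ the infimum is attained, since $\Xi(\cdot,\sigma)$ is lower semicontinuous and coercive.

*The generating function.* The first fact gives $\mathbb Ee^{\tau K}=\mathbb Ee^{\gamma d^2/2}$. We claim that
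$$m^{-1}\log\mathbb Ee^{\tau K}\to\Psi(\tau).\tag{19}$$
The upper bound follows from $d\le\|(\mathbf G+bv)_-\|$.

For the lower bound let $\tau>0$. Let $\Xi_M$ be the expectation in (5) restricted to $|V|,|G|\le M$. For large $M$ it is differentiable and coercive in $b$; let $b_M$ minimize it. Let $Q_M$ be the law on this box with $P$-density proportional to $e^{\gamma(G+b_MV)_-^2/2}$.

The first-order condition says that $b_M$ minimizes the coercive convex function $b\mapsto\mathbb E_{Q_M}(G+bV)_-^2$. So under $Q_M^{\otimes m}$ we have $\|(\mathbf G+b_Mv)_-\|^2-d^2=o(m)$ in probability. A change of measure gives $\mathbb Ee^{\gamma d^2/2}\ge\Xi_M(b_M,\sigma)^me^{-o(m)}$.

As $M\to\infty$, $\min_b\Xi_M$ increases to $\min_b\Xi$, by monotone convergence and compactness of the sublevel sets. This proves (19). In particular, $\Psi$ is convex.

*Differentiability.* Fix $\tau>0$ and a minimizing $b$. Vary $\sigma$ and $b$ together, keeping $\beta=b\sqrt{\sigma^2-1}$ fixed. By (6), $\Xi$ stays finite and is differentiable along this curve, because $e^{\beta^2V^2/2}\phi(\sigma bV)\le1$. So a differentiable function touches the convex function $\Psi$ from above at $\tau$. Hence $\Psi$ is differentiable on $(0,\infty)$.

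*End behavior.* Jensen's inequality gives $\Psi(\tau)\ge\gamma/(2\delta^\star)$. Also $\Psi(\tau)\le\log\Xi(b^\star,e^\tau)$. Thus $\Psi(0)=0$ and $\Psi'(0+)=1/\delta^\star$. Restricting (6) to $bV\le0$ gives $\Psi(\tau)\ge\tau-C$, because $V$ takes both signs. Since $R(\delta)=\sup_{\tau\ge0}\{\tau/\delta-\Psi(\tau)\}$, the claims about $R$ follow.

*The lower bound.* Let $1<\delta'<\delta$, and choose $\tau>0$ with $\Psi'(\tau)=1/\delta'$. Tilt the law of $K$ by $e^{\tau K}$. By (19) and Chernoff's bound, $K/m\to1/\delta'$ in probability under the tilted law. Undoing the tilt gives $\mathbb P(K\ge n)\ge e^{-mR(\delta')-o(m)}$.

Finally, $R$ is a finite convex function of $1/\delta\in(0,1)$, so it is continuous. Let $\delta'\uparrow\delta$. ∎

### B.3 At and below the threshold

If $\delta<\delta^\star$, let $(b^\circ,\sigma)$ be any maximizer in (5). If $\delta=\delta^\star$, take $(b^\circ,\sigma)=(b^\star,1)$. Form the effective sample with this $\sigma$.

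Put $\gamma=1-\sigma^{-2}$. Let $Q$ have $P$-density $e^{\gamma(G+b^\circ V)_-^2/2}/\Xi(b^\circ,\sigma)$. Define
$$F=\big\langle(g+b^\circ V)_-^2\big\rangle-\sigma^2n/m.$$
By (9), $F\ge0$ on $\mathcal E$.

Rewrite Lemma B.1 in terms of $Q$. We have $\gamma\sigma^2=\sigma^2-1$ and $\sigma^{-n}\Xi(b^\circ,\sigma)^m=e^{-mR(\delta)+o(m)}$. Therefore, uniformly in $B$,
$$\mathbb P\big(\mathcal E,\ (v,g)\in B\big)\le e^{-mR(\delta)+o(m)}\int_{B\cap\{F\ge0\}}e^{-\gamma mF/2}\,dQ^{\otimes m}.$$
Take $B$ to be the whole space and compare with Lemma B.2(ii). This proves $m^{-1}\log\mathbb P(\mathcal E)\to-R(\delta)$. Dividing by $\mathbb P(\mathcal E)$ gives
$$\mathbb P\big((v,g)\in B\mid\mathcal E\big)\le e^{o(m)}\int_{B\cap\{F\ge0\}}e^{-\gamma mF/2}\,dQ^{\otimes m}.\tag{20}$$

Given $\mathcal E$, each of the following events is exponentially unlikely.

1. The empirical law leaves a fixed weak neighborhood of $Q$. This follows from (20) and Hoeffding's inequality.
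2. $F$ exceeds a fixed $\eta>0$. For $\gamma>0$ this follows from the weight in (20). For $\gamma=0$ it follows from Bernstein's inequality, since $\mathbb E(W^\star_-)^2=1/\delta^\star$.
3. $|\hat b|>M$, for a sufficiently large constant $M$. This follows from (18), since $R(\delta)<\infty$.

By (9), $\langle(H-(g+b^\circ V)_-)^2\rangle\le F$. Choose the neighborhood and $\eta$ small enough. Outside these three events, Lemma A.2(iii) then forces $\hat b$ to be as close to $b^\circ$ as we wish, and $\hat\alpha$ to be as large as we wish. This proves (8) and the divergence of the norm.

The quantity $\hat b$ does not depend on $\sigma$, so all maximizers share the same $b^\circ$. A solution of (3) would keep the norm bounded by Proposition 2.1, so there is none. This proves part (b). ∎

### B.4 Proof of Proposition 2.1

Let $\theta^\circ=(b^\circ,\alpha^\circ,\kappa^\circ)$ solve (3), with associated $h^\circ,H^\circ,T^\circ$.

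First, $0\notin\partial\ell(0)$. Otherwise $T^\circ H^\circ\ge0$, so (3) forces $T^\circ H^\circ\equiv0$. Then $\ell$ would be constant, which is excluded.

Consider any deterministic sequence of effective samples for the losses $\ell_k$, with $k,n\to\infty$. Suppose $\hat b$ is bounded and the empirical laws converge to $P$ in $W_2$. We claim that $(\hat b,\hat\alpha,\hat\kappa)\to\theta^\circ$. By Lemma A.2(ii), we may assume that $(\hat b,\hat h)\to(b,h)$ and that $(b,h)$ satisfies (3).

*The limit is $(b^\circ,h^\circ)$.* Let $(T_k^\circ,H_k^\circ)$ solve (2) for $\ell_k$, with parameters $(\alpha^\circ,\kappa^\circ)$ and $w=g+b^\circ V$. By (3), both $\mathbb E[TH^\circ]$ and $\mathbb E[T^\circ H]$ equal $\Lambda:=\frac12\mathbb E(H-H^\circ)^2$. Monotonicity of $\ell_k'$ and (7) give
$$0\le\Big\langle(\hat\alpha T-\alpha^\circ T^\circ_k)\Big(\frac H{\hat\kappa}-\frac{H_k^\circ}{\kappa^\circ}\Big)\Big\rangle=o(1)-\Big(\frac{\hat\alpha}{\kappa^\circ}+\frac{\alpha^\circ}{\hat\kappa}\Big)(\Lambda+o(1)).$$
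If $\Lambda>0$, then $\hat\alpha\to0$ and $\hat\kappa\to\infty$. Then (2) at $w=0$ gives $0\in\partial\ell(0)$, a contradiction. So $\Lambda=0$, and Lemma A.2(i) gives $(b,h)=(b^\circ,h^\circ)$.

*The scales converge.* Since $\hat h\to h^\circ$, for each $(t,\psi)$ in the graph of $\partial\ell$, the graph of $\ell_k'$ contains a point
$$\Big(\frac{\hat\alpha}{\alpha^\circ}(t+o(1)),\ \frac{\kappa^\circ}{\hat\kappa}(\psi+o(1))\Big).\tag{21}$$
It also contains a point $(t'+o(1),\psi'+o(1))$ for each $(t',\psi')$ in the graph of $\partial\ell$. Pass to a subsequence along which $\hat\alpha/(\hat\alpha+\alpha^\circ)\to p$ and $\kappa^\circ/(\kappa^\circ+\hat\kappa)\to q$. Monotonicity gives
$$\big(pt-(1-p)t'\big)\big(q\psi-(1-q)\psi'\big)\ge0.$$

Suppose $p\ne\frac12$. Take $(t,\psi)=(t',\psi')$ with $t$ small and of either sign. The sign of $\psi$ is fixed there, so $q=\frac12$. Next take $t,t'\neq0$ with $t/t'$ close to $1$, and exchange the two points. The first factor keeps its sign, so $\psi=\psi'$. Thus $\partial\ell$ is constant on each open half-line, and $\ell-\ell(0)$ is positively homogeneous. This is excluded, so $\hat\alpha\to\alpha^\circ$.

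Now take $t=0$ in (21). Multiplication by any limit of $\kappa^\circ/\hat\kappa$ maps the compact interval $\partial\ell(0)$ into itself. That interval omits $0$, so the limit is $1$. This proves the claim.

*Conclusion.* For i.i.d. samples, leaving a $W_2$-neighborhood of $P$ is exponentially unlikely, by the inequalities of Hoeffding and Bernstein. For large $k$ we have $\ell_k'(0)\ne0$, so $\mathcal E_0$ holds almost surely for $\ell_k$, as in case (C) of Lemma A.1.

The claim, Lemma B.1 and (18) therefore show that the triple for $\ell_k$ is within $\eta$ of $\theta^\circ$ with probability at least $1-e^{-cm}$. This holds uniformly in large $k$.

Fix a large $m$. By Fatou's lemma, with at least the same probability the triple is within $\eta$ for infinitely many $k$. For small $\eta$, those optimal pairs are bounded, with both components bounded away from zero. Any limit point is an optimal pair for $\ell$ that witnesses $\mathcal E_0$, and its triple is within $\eta$ of $\theta^\circ$. It is unique by Lemma A.1.

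The estimator cannot concentrate at two different points, so the solution of (3) is unique. ∎

### B.5 Above the threshold

A loss satisfying Assumption 2 is not positively homogeneous up to a constant. So, by Proposition 2.1, it remains to show that (3) has a solution when $\delta>\delta_\ell$.

By Lemmas A.1 and B.2(i), $\mathbb P(\mathcal E)\to1$. By Lemma B.1 and (18), we can choose realizations to which Lemma A.2(ii) applies. Let $(b,h)$ be the limit. Along a further subsequence, $(\hat\alpha,\hat\kappa)\to(\alpha,\kappa)\in[0,\infty]^2$. It suffices to show that both limits are positive and finite, since then $h=h_{\alpha,\kappa}$.

Neither $H$ nor $T$ is constant, because $\mathbb E[GH]=1/\delta$ and $\mathbb E[GT]=1-1/\delta$.

*Case (C).* Coercivity and $\langle\ell(\hat\alpha T)\rangle\le\ell(0)$ bound $\hat\alpha\langle|T|\rangle$. So $\alpha<\infty$. By (2), $\kappa=0$ would give $H\equiv0$. If $\kappa=\infty$, then $\alpha T$ would identically equal the nonzero minimizer of $\ell$, so $T$ would be constant. Finally, $\alpha=0$ would give $H\equiv\kappa\ell'(0)$.

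*Case (M).* Here $h\le0$. Suppose $TH\equiv0$. Since $h$ is nonconstant and both $h(w)$ and $w-h(w)$ are nondecreasing, we get $h(w)=w_-$. Then (3) gives $b=b^\star$ and $\delta=\delta^\star$, a contradiction.

So $TH$, which has mean zero, takes both signs. Hence there are $w_1<w_2$ with $T(w_1)<0<T(w_2)$ and $h(w_1)\le h(w_2)<0$. By (2), for large $n$ we have $\hat h(w_1)\le\hat\kappa\ell'(0)\le\hat h(w_2)$. Thus $0<\kappa<\infty$.

The loss is nonincreasing and bounded below, so its subgradients tend to $0$ at $+\infty$. Therefore $\alpha=\infty$ would give $h(w_2)=0$. As before, $\alpha=0$ would make $H$ constant.

So (3) has a solution. This proves part (a) and completes the proof of Theorem 2.1. ∎
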